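\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\indep}{\mathbin{\perp\!\!\!\perp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bl}{\mathbf{l}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A short proof of the identification of controlled infection outcomes under contagion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The effect of exposure to an infected partner is hard to identify when transmission can run in both directions. Cai, Loh and Crawford gave a nonparametric formula for a subject's risk of infection when both treatments and the partner's infection time are set by intervention. Their proof uses three lemmas and several case distinctions. In this paper, we derive their theorem, together with the competing risks formula on which it depends, from one factorization. Where the partner is infected first, the observed density is the density of the partner's external infection time multiplied by the potential survival function of interest. Dividing this identity by its value on the diagonal gives the theorem. Exchanging the partners on the diagonal gives the competing risks formula. We read the independence assumptions jointly, as the original proof does, and show by example that the theorem is false if they are read one at a time.
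\end{abstract}

\section{Introduction}

It is difficult to say what would have happened to a subject under a different exposure to infection when that exposure is itself an outcome. A partner's infection may cause the subject's infection, but it may also have been caused by it. Observed infection times thus contain feedback that an intervention on exposure would remove.

Epidemiologists have approached this problem through potential outcomes \cite{HS} and models of two-person partnerships. VanderWeele and Tchetgen Tchetgen \cite{VT} and Halloran and Hudgens \cite{HH} bounded the effect of vaccination on infectiousness. VanderWeele et al.\ \cite{VTH} identified contagion and infectiousness effects when only one partner can be infected from outside. Cai, Loh and Crawford \cite{CLC} used infection times to remove this asymmetry. Their main result, Theorem 1 of \cite{CLC}, identifies the average infection outcome when the treatments and the partner's infection time are fixed. Cai, Kenah and Crawford \cite{CKC} extended it to clusters of any size.

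Survival analysts have studied the same structure in other terms. Freund \cite{Freund} and Cox \cite{Cox} described pairs of lifetimes in which the first failure changes the hazard of the second, and factored the joint density according to which failure comes first. Berman \cite{Berman} showed that independent competing risks can be recovered from the time and type of the first event. In the analysis of truncated data \cite{Woodroofe}, a survival function is seen only relative to its value at the time of entry. More recently, Martinussen et al.\ \cite{MKR} considered interventions that fix the time of a transition in an illness-death model.

In this paper, we combine these classical ideas into a short proof of the theorem of \cite{CLC}. The theorem is theirs, and our factorization is a potential outcome version of that of Freund and Cox. What we add is the observation that this one identity, written for the whole potential infection time and not for its component waiting times, yields every part of the result. We first state the model, the factorization and the theorem. We then compare the argument to earlier ones and explain why the assumptions must be read as we read them. No result from the literature is used in the proofs.

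\section{Setting}

We use the model of \cite{CLC}. A partnership has two members, called $i$ and $j$ in either order, with binary treatments $\X=(X_1,X_2)$ and baseline covariates $\bL=(\bL_1,\bL_2)$. We observe these variables and the infection times $T_1,T_2$, and write $Y_i(t)=\mathbf{1}\{T_i<t\}$. Subject $i$ has a latent time $W_i$ to external infection, and a further waiting time $Z_i$ that applies if $j$ is infected first:
\begin{equation}
T_i=\begin{cases} W_i & \text{if } W_i<W_j,\\ W_j+Z_i & \text{otherwise.}\end{cases}
\label{eq:obs}
\end{equation}
Let $W_i(\x)$ and $Z_i(w,\x)$ denote the potential waiting times when the treatments are set to $\x$ and the infection time of $j$ is set to $w\in(0,\infty)$. The corresponding potential infection time and outcome are
\begin{equation}
T_i(w,\x)=\begin{cases} W_i(\x) & \text{if } W_i(\x)<w,\\ w+Z_i(w,\x) & \text{otherwise,}\end{cases}
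\qquad Y_i(t;w,\x)=\mathbf{1}\{T_i(w,\x)<t\}.
\label{eq:pot}
\end{equation}
Waiting times are strictly positive and may be infinite. As in \cite{CLC}, the external times have densities on $(0,\infty)$. Conditioning on a value of a continuous variable refers to a fixed regular conditional distribution concentrated on that value.

We write $p(T_j=w,T_i\ge t)$ for the density at $w$ of the measure $B\mapsto\Pr(T_j\in B,T_i\ge t)$. On the diagonal, $p(T_j=w,T_i\ge w)$ is the density of $B\mapsto \Pr(T_j\in B,T_i\ge T_j)$. For $w<t$, the definition of conditional expectation then reads
\begin{equation}
1-\E[Y_i(t)\mid T_i\ge w,T_j=w]=\frac{p(T_j=w,T_i\ge t)}{p(T_j=w,T_i\ge w)},
\label{eq:ratio}
\end{equation}
and likewise given $\X$ and $\bL$. As usual, an identity involving such quantities means that it holds for a version of them.

\subsection{Assumptions}

Each assumption is made for both orderings of the partners and for all $\x$, $\bl$ and $w\in(0,\infty)$.

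\begin{assumption}[Exclusion restriction]\label{as:excl}
$W_i(\x)=W_i(x_i)$ and $W_i(x_i)\indep\bL_j\mid\bL_i$.
\end{assumption}

External infection therefore depends only on a subject's own treatment and covariates. Let $F_i(w|x_i,\bl_i)=\Pr(W_i(x_i)<w\mid \bL_i=\bl_i)$, with density $f_i(w|x_i,\bl_i)$.

\begin{assumption}[Exchangeability]\label{as:exch}
$\big(W_i(x_i),Z_i(w,\x)\big)\indep\big(W_j(x_j),\X\big)\mid\bL$. This independence applies at the indexing value: given $\bL=\bl$, the law of the first pair is unchanged by conditioning on $W_j(x_j)=w$ and $\X=\x$.
\end{assumption}

Assumptions 1--3 of \cite{CLC} list four independence statements, one for each choice of a variable from the first pair and a variable from the second. Assumption \ref{as:exch} writes out the sense in which they are used there. The joint independence is encoded by the causal graph in Figure 2 of \cite{CLC}, and the proof given there begins by conditioning on $W_j=w$ and $\X=\x$ together. Section \ref{sec:compare} shows that neither the joint form nor the second sentence can be dropped.

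\begin{assumption}[Consistency]\label{as:cons}
If $\X=\x$, then $W_i=W_i(x_i)$. If also $W_j=w$, then $Z_i=Z_i(w,\x)$.
\end{assumption}

\begin{assumption}[Positivity]\label{as:pos}
$F_i(w|x_i,\bl_i)<1$ and $\Pr(\X=\x\mid\bL=\bl)>0$.
\end{assumption}

Assumption \ref{as:cons} is Assumption 4 of \cite{CLC}. Assumption \ref{as:pos} is part of the positivity condition used there. We need no positivity condition on $Z_i$, and $W_i(x_i)$ and $Z_i(w,\x)$ may be dependent.

\section{Identification of potential infection outcomes}

Our goal is to express $\E[Y_i(t;w,\x)\mid\bL=\bl]$ in terms of the observed distribution. We begin with the factorization. All proofs appear in the Appendix.

\begin{lem}[Factorization]\label{lem:factor}
Under Assumptions \ref{as:excl}--\ref{as:pos}, for $0<w\le t<\infty$,
\begin{equation}
p(T_j=w,T_i\ge t\mid\X=\x,\bL=\bl)=f_j(w|x_j,\bl_j)\,\Pr\big(T_i(w,\x)\ge t\mid\bL=\bl\big).
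\label{eq:factor}
\end{equation}
\end{lem}

In other words, feedback is absent from the part of the data in which $j$ is infected first. There the observed density equals the potential survival function, up to a factor that is free of $t$. The main result follows by cancelling that factor.

\begin{thm}[Cai, Loh and Crawford {\cite[Theorem 1 and Lemma 1]{CLC}}]\label{thm:id}
Let Assumptions \ref{as:excl}--\ref{as:pos} hold. If $t\le w$, then $\E[Y_i(t;w,\x)\mid\bL=\bl]=F_i(t|x_i,\bl_i)$. If $w<t$, then
\begin{equation}
\begin{split}
\E[Y_i(t;w,\x)\mid\bL=\bl]={}&F_i(w|x_i,\bl_i)\\
&+\big(1-F_i(w|x_i,\bl_i)\big)\,\E[Y_i(t)\mid T_i\ge w,T_j=w,\X=\x,\bL=\bl].
\end{split}
\label{eq:id}
\end{equation}
Moreover, for any choice of $x_j$ and $\bl_j$,
\begin{equation}
F_i(w|x_i,\bl_i)=1-\exp\left[-\int_0^w\frac{p(T_i=u,T_j>u\mid\X=\x,\bL=\bl)}{\Pr(T_i>u,T_j>u\mid\X=\x,\bL=\bl)}\,du\right].
\label{eq:F}
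\end{equation}
\end{thm}

Equation \eqref{eq:id} is a statement about left truncation. Among subjects whose partner is infected first, at time $w$, the observed $T_i$ is distributed as $T_i(w,\x)$ conditioned to be at least $w$. The mass lost to truncation is $F_i(w|x_i,\bl_i)$, which \eqref{eq:F} recovers.

\section{Comparison to other identification arguments}\label{sec:compare}

We know of two earlier derivations of Theorem \ref{thm:id}. The one in \cite{CLC} first proves \eqref{eq:F} as a separate lemma. Two more lemmas transfer independence and consistency from the waiting times to the outcome, each by cases on whether the latent time $W_i(x_i)$ precedes $w$. The outcome is then expanded over those same cases by the law of total probability, and the terms are simplified one at a time. In \cite{CKC}, the formula is a corollary of a theorem for clusters. That theorem sums over the intervals between infections, and relies on a competing risks lemma for the waiting time in each interval.

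The present argument never splits $T_i(w,\x)$ into its pieces. It needs no transfer lemmas and no expansion over latent events, and it never computes the distribution of $Z_i$. Independence is applied to the potential infection time once, in Lemma \ref{lem:factor}. Equations \eqref{eq:id} and \eqref{eq:F} are then two quotients formed from \eqref{eq:factor}.

The shorter argument costs no generality. To see this, keep only the part of Assumption \ref{as:exch} that concerns the external times, which \cite{CLC} also use to prove \eqref{eq:F}.

\begin{prop}\label{prop:exact}
Replace Assumption \ref{as:exch} by $W_i(x_i)\indep(W_j(x_j),\X)\mid\bL$. Then, for $w<t$, \eqref{eq:id} is equivalent to
\begin{equation}
\E[Y_i(t;w,\x)\mid\bL=\bl]=\E[Y_i(t;w,\x)\mid W_j=w,\X=\x,\bL=\bl].
\label{eq:exact}
\end{equation}
\end{prop}

Equality \eqref{eq:exact} is the first line of the proof in \cite{CLC}, and it is our only other use of Assumption \ref{as:exch}. In other words, any reading of the assumptions that supports the original proof supports ours, and what we require beyond independence of the external times is necessary for the conclusion.

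A purely literal reading of the assumptions in \cite{CLC} supports no proof at all.

\begin{prop}\label{prop:counter}
Equation \eqref{eq:id} can fail on an interval of values of $w$, with all other assumptions of \cite{CLC} in force, if either
\begin{enumerate}
\item[(a)] the four independence statements hold separately but not jointly; or
\item[(b)] they hold jointly for each fixed $w$, but the second sentence of Assumption \ref{as:exch} is omitted.
\end{enumerate}
\end{prop}

The example for (a) adapts Bernstein's familiar construction of variables that are pairwise but not mutually independent. The example for (b) is an instance of the difficulty with continuous exposures and null events discussed by Gill and Robins \cite{GR}.

\section{Discussion}

We have obtained the identification theorem of \cite{CLC}, including its competing risks component, from a single factorization of the observed density. The proof shows why two-way transmission causes no trouble. The formula follows $i$ beyond the first infection only when $j$ was infected first, so transmission from $i$ to $j$ never enters.

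One limitation is shared with the original statement. A conditional expectation given $T_j=w$ is determined by the data only for almost every $w$ at which $f_j(w|x_j,\bl_j)>0$. If the estimand is continuous in $w$, it is then determined throughout the support of $F_j$. Finally, we have treated only the controlled outcomes. The cross-world estimands of \cite{CLC} and the cluster results of \cite{CKC} require further assumptions and are not considered here.

\begin{thebibliography}{99}

\bibitem{Berman} S.~M. Berman. Note on extreme values, competing risks and semi-Markov processes. \emph{Annals of Mathematical Statistics}, 34:1104--1106, 1963.

\bibitem{CKC} X.~Cai, E.~Kenah, and F.~W. Crawford. Causal identification of infectious disease intervention effects in a clustered population. arXiv:2105.03493, 2021.

\bibitem{CLC} X.~Cai, W.~W. Loh, and F.~W. Crawford. Identification of causal intervention effects under contagion. arXiv:1912.04151, December 2019. All numbering and comparisons refer to this version, not to the later one in \emph{Journal of Causal Inference}, 2021.

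\bibitem{Cox} D.~R. Cox. Regression models and life-tables. \emph{Journal of the Royal Statistical Society, Series B}, 34:187--220, 1972.

\bibitem{Freund} J.~E. Freund. A bivariate extension of the exponential distribution. \emph{Journal of the American Statistical Association}, 56:971--977, 1961.

\bibitem{GR} R.~D. Gill and J.~M. Robins. Causal inference for complex longitudinal data: the continuous case. \emph{Annals of Statistics}, 29:1785--1811, 2001.

\bibitem{HH} M.~E. Halloran and M.~G. Hudgens. Causal inference for vaccine effects on infectiousness. \emph{International Journal of Biostatistics}, 8(2), 2012.

\bibitem{HS} M.~E. Halloran and C.~J. Struchiner. Causal inference in infectious diseases. \emph{Epidemiology}, 6:142--151, 1995.

\bibitem{MKR} T.~Martinussen, M.~B. Knudsen, and H.~Rytgaard. Debiased inference for stochastic treatment interventions with survival outcomes. arXiv:2605.31130, 2026.

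\bibitem{VT} T.~J. VanderWeele and E.~J. Tchetgen Tchetgen. Bounding the infectiousness effect in vaccine trials. \emph{Epidemiology}, 22:686--693, 2011.

\bibitem{VTH} T.~J. VanderWeele, E.~J. Tchetgen Tchetgen, and M.~E. Halloran. Components of the indirect effect in vaccine trials: identification of contagion and infectiousness effects. \emph{Epidemiology}, 23:751--761, 2012.

\bibitem{Woodroofe} M.~Woodroofe. Estimating a distribution function with truncated data. \emph{Annals of Statistics}, 13:163--177, 1985.

\end{thebibliography}

\appendix
\section{Proofs}

Fix $\x$ and $\bl$, and condition on $\bL=\bl$ throughout. A subscript $\x$ denotes further conditioning on $\X=\x$. For $k\in\{i,j\}$, write $f_k(u)=f_k(u|x_k,\bl_k)$ and $S_k(u)=1-F_k(u|x_k,\bl_k)>0$.

\begin{proof}[Proof of Lemma \ref{lem:factor}]
Given $\X=\x$, Assumptions \ref{as:excl}--\ref{as:cons} make $W_i$ and $W_j$ independent, with densities $f_i$ and $f_j$. Discard the null event $\{W_i=W_j<\infty\}$. Since waiting times are positive, \eqref{eq:obs} shows that the partner with the smaller $W$ is infected strictly first, at that time $W$. (If both $W$'s are infinite, neither is infected.) Hence, simultaneously for all $w\le t$,
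\[
\{T_j=w,\ T_i\ge t\}=\{W_j=w,\ T_i\ge t\}.
\]
Indeed, on either event $\min(T_j,W_j)\le w\le T_i$, so $j$ is first and $T_j=W_j$. When $W_j=w$, consistency gives $T_i=T_i(w,\x)$. Taking densities in $w$, with $t$ fixed or with $t=w$, we obtain
\begin{equation}
p_\x(T_j=w,T_i\ge t)=f_j(w)\,\Pr\nolimits_\x\big(T_i(w,\x)\ge t\mid W_j=w\big).
\label{eq:pre}
\end{equation}
As $T_i(w,\x)$ is a function of $(W_i(x_i),Z_i(w,\x))$, Assumption \ref{as:exch} removes the conditioning on $W_j=w$ and $\X=\x$ from the last factor.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
For $t\le w$, \eqref{eq:pot} shows that $T_i(w,\x)<t$ exactly when $W_i(x_i)<t$. This proves the first claim, and gives $\Pr(T_i(w,\x)\ge w)=S_i(w)$.

For $w<t$, divide \eqref{eq:factor} by its value at $t=w$. The factor $f_j(w)$ cancels, and by \eqref{eq:ratio},
\[
1-\E_\x[Y_i(t)\mid T_i\ge w,T_j=w]=\frac{1-\E[Y_i(t;w,\x)]}{S_i(w)}.
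\]
This is \eqref{eq:id}. Where $f_j(w)=0$, the data place no constraint on the left side, and the same equation defines a version of it.

Finally, exchange $i$ and $j$ in \eqref{eq:factor} and set $w=t=u$. Finite ties are null, so $p_\x(T_i=u,T_j>u)=f_i(u)S_j(u)$. Since $\min(T_i,T_j)=\min(W_i,W_j)$, we also have $\Pr_\x(T_i>u,T_j>u)=S_i(u)S_j(u)$. The integrand in \eqref{eq:F} is therefore $f_i(u)/S_i(u)$, whose integral over $(0,w)$ is $-\log S_i(w)$.
\end{proof}

This completes the proof of the theorem. The remaining proofs concern only the reading of its assumptions.

\begin{proof}[Proof of Proposition \ref{prop:exact}]
The derivation of \eqref{eq:pre} uses only the stated independence. At $t=w$ its last factor is $\Pr_\x(W_i\ge w\mid W_j=w)=S_i(w)$. Dividing as before shows that the right side of \eqref{eq:id} equals the right side of \eqref{eq:exact}. Their left sides are the same.
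\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Take no covariates and no treatment effects. Let $\X,W_1,W_2,\xi$ be independent, with $\X$ uniform on $\{0,1\}^2$ and the other three standard exponential. Put $z=t-w>0$. In both examples the observed waiting times are defined by consistency and have positive densities on $(0,\infty)$, so the exclusion, consistency and positivity assumptions of \cite{CLC} hold.

(a) Let $R=1$ if $W_1$ and $W_2$ lie on the same side of their median $\log 2$, and $R=2$ otherwise. Set $Z_1(w,\x)=Z_2(w,\x)=\xi/R$. Given either $W_1$ or $W_2$ alone, $R$ is uniform on $\{1,2\}$. So $\xi/R$ is independent of each of $W_1$, $W_2$ and $\X$, and the four separate statements hold. One minus the left side of \eqref{eq:id} is
\[
\Pr(W_i\ge w,\ \xi/R\ge z)=\tfrac12e^{-w}(e^{-z}+e^{-2z}).
\]
If $w>\log 2$, then $T_i\ge T_j=w$ forces both external times to exceed $\log 2$, so $R=1$. One minus the right side of \eqref{eq:id} is then $e^{-w}e^{-z}$, which is strictly larger.

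(b) Set $Z_i(w,\x)=\xi\,(1+\mathbf{1}\{W_j=w\})$ for both orderings. For each fixed $w$ this equals $\xi$ almost surely, so the joint independence holds, and one minus the left side of \eqref{eq:id} is $e^{-w}e^{-z}$. The observed $Z_i$ equals $2\xi$, so one minus the right side is $e^{-w}e^{-z/2}$.
\end{proof}

\end{document}
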